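# The marginal problem for sets of desirable gamble sets beyond the running intersection property

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sets of desirable gamble sets; Choice functions; Marginal problem; Running intersection property; Compatibility patterns

## Abstract

Pairwise compatible coherent sets of desirable gamble sets (SoDGSes) on finite possibility spaces are known to have a common joint, provided that they have a finite representation and that their index sets satisfy the running intersection property. We consider arbitrary coherent SoDGSes and arbitrary index sets, for $n$ variables whose possibility spaces have at least two elements each. Our main result determines exactly which patterns of compatibility and incompatibility can occur among such models and their marginals. They are the patterns that obey three rules, of which the essential one is gluing along a shared marginal. The same patterns occur for probability mass functions, if their finite possibility spaces may be chosen freely. We reduce the marginal problem to at most $n$ blocks of variables, and characterise the collections of subfamilies whose compatibility guarantees a joint. In particular, for $k\geq2$, $k$-wise compatibility guarantees compatibility exactly when an explicit invariant of the index sets is at most $k$.

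## 1. Introduction

Suppose that an agent has a belief model for each of the pairs of variables $(X_1,X_2)$, $(X_2,X_3)$, $(X_3,X_4)$, $(X_1,X_4)$ and $(X_1,X_3)$. She wants to know whether the five models are *compatible*, that is, whether they are marginals of one joint model. Comparing them two by two does not settle this. If she has found joints for some larger subfamilies, which other subfamilies must then have a joint? And when can she stop checking?

The classical answers concern pairwise checks. Pairwise compatibility guarantees compatibility exactly when the index sets can be ordered to satisfy the *running intersection property* (RIP). This is due to Vorob'ev [3] for probabilities and to Beeri et al. [4] for database relations; Atserias and Kolaitis [5] give a common generalisation. Miranda and Zaffalon [6] proved that RIP suffices for sets of desirable gambles, and Casanova et al. [7] obtained this from the theory of information algebras.

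Our starting point is the work of Dąbrowska, Van Camp and Quaeghebeur [1] on sets of desirable gamble sets (SoDGSes), which are equivalent to choice functions. Their main result [1, Theorem 7] says that pairwise compatible coherent SoDGSes on finite possibility spaces are compatible, if they have a finite representation and RIP holds. They also announce preliminary work on information algebras that would remove the need for a finite representation [1, Section 6], [2]. We prove that extension along the way, but our aim is to describe all implications between compatibility statements, whether or not RIP holds.

Our main result, Theorem 2, is a completeness theorem. The *compatibility pattern* of a family of models records which selections of their marginals have a joint. We show that the patterns of coherent SoDGSes are exactly those that obey three simple rules, on any given possibility spaces with at least two elements. From this we derive a necessary and sufficient condition for compatibility (Theorem 3), a characterisation of all sufficient systems of local checks (Theorem 4), and the exact threshold for $k$-wise compatibility (Corollary 2). The case $k=2$ contains [1, Theorem 7], without its finiteness assumptions, together with its converse.

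The closest results beyond RIP that we know of concern database relations. Gyssens [8] showed that $k$-wise consistency implies global consistency exactly when the *degree of cyclicity* of the scheme is at most $k$; see also [9]. Corollary 2 is the counterpart of his theorem for SoDGSes and for probabilities. Greco and Scarcello [10] characterised, by tree projections, when local consistency of views implies global consistency. Theorem 2 prescribes all compatibilities and incompatibilities at once, and we are not aware of such a result even for probability mass functions.

Two ideas in its proof are borrowed. The first is Tseitin's parity construction [11], which is also used in [5]. The second is to remove unwanted substructures by attaching labels to points, as Hodkinson and Otto [12] and Hubička et al. [13] do when extending partial automorphisms.

Section 2 recalls SoDGSes, and Section 3 shows how to join two of them. Section 4 proves the main result, and Section 5 turns it into explicit conditions on the index sets.

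## 2. Sets of desirable gamble sets

### 2.1. Preliminaries

Let $\mathcal X$ be a non-empty possibility space, finite or not. A *gamble* is a bounded real function on $\mathcal X$. We write $\mathcal L(\mathcal X)$ for the set of gambles, and $\mathcal L_{>0}(\mathcal X)$ for those with $f\geq0$ and $f\neq0$. The set of positive linear combinations of finitely many, and at least one, elements of $D$ is $\operatorname{posi}(D)$.

A *set of desirable gambles* $D\subseteq\mathcal L(\mathcal X)$ is *coherent* if $0\notin D$, $\mathcal L_{>0}(\mathcal X)\subseteq D$ and $\operatorname{posi}(D)=D$. In that case $D$ contains no gamble $f\leq0$, and $D\cup\{0\}$ is closed under addition and contains every $f\geq0$.

Let $\mathcal Q(\mathcal X)$ be the set of finite subsets of $\mathcal L(\mathcal X)$. An SoDGS on $\mathcal X$ is a subset $K$ of $\mathcal Q(\mathcal X)$. Its members are the gamble sets that the agent believes to contain a desirable gamble.

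**Definition 1 (Coherent SoDGS [14]).** An SoDGS $K$ is *coherent* if, for all $F,G\in\mathcal Q(\mathcal X)$:

- K0. $F\in K$ implies $F\setminus\{0\}\in K$;
- K1. $\{0\}\notin K$;
- K2. $\{f\}\in K$ for all $f\in\mathcal L_{>0}(\mathcal X)$;
- K3. if $F,G\in K$, then $\{\lambda_{f,g}f+\mu_{f,g}g: f\in F,g\in G\}\in K$ for all non-negative coefficients with $\lambda_{f,g}+\mu_{f,g}>0$;
- K4. $F\in K$ and $F\subseteq G$ imply $G\in K$.

### 2.2. Representation

For a set of desirable gambles $D$, let $K_D:=\{F\in\mathcal Q(\mathcal X):F\cap D\neq\emptyset\}$. For a non-empty collection $\mathcal D$ of such sets, let $K_{\mathcal D}:=\bigcap_{D\in\mathcal D}K_D$. De Bock and De Cooman proved the next result for general ordered vector spaces, so it applies to any $\mathcal X$.

**Theorem 1 (Representation [14, Theorem 9]).** *An SoDGS $K$ is coherent if and only if $K=K_{\mathcal D}$ for a non-empty collection $\mathcal D$ of coherent sets of desirable gambles. The largest such collection is $\mathcal D_K:=\{D\text{ coherent}:K\subseteq K_D\}$.*

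If $\mathcal D$ can be taken finite, then $K$ has a *finite representation*. For instance, a finitely supported probability mass function (pmf) $q$, with expectation $E_q$, gives the coherent set
$$D_q:=\mathcal L_{>0}(\mathcal X)\cup\{f:E_q(f)>0\}.$$
For a finite non-empty set $\mathcal M$ of such pmfs, we call $K_{\mathcal M}:=\bigcap_{q\in\mathcal M}K_{D_q}$ a *finite E-admissible* SoDGS.

## 3. Multivariate sets of desirable gamble sets

### 3.1. Marginalisation

Let $N:=\{1,\dots,n\}$, and let the variable $X_v$ take values in $\mathcal X_v$. For $A\subseteq N$ put $\mathcal X_A:=\prod_{v\in A}\mathcal X_v$. When $A\subseteq U$, we identify a gamble on $\mathcal X_A$ with the gamble on $\mathcal X_U$ that ignores the other coordinates. The $A$-marginals of $D$ and $K$ are, as in [1],
$$\operatorname{marg}_AD:=D\cap\mathcal L(\mathcal X_A),\qquad\operatorname{Marg}_AK:=K\cap\mathcal Q(\mathcal X_A).$$
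We apply $\operatorname{marg}_A$ to collections elementwise, and write $P^A$ for the $A$-marginal of a pmf $P$. The definitions give at once
$$\operatorname{Marg}_AK_{\mathcal D}=K_{\operatorname{marg}_A\mathcal D},\qquad\operatorname{marg}_AD_q=D_{q^A}.\tag{1}$$
So marginals of coherent models are coherent. The singleton $\mathcal X_\emptyset$ carries only one coherent set of desirable gambles, and hence only one coherent SoDGS.

The following lemma contains both [1, Lemma 2] and the two-set case of [6, Theorem 2]. We prove it for arbitrary possibility spaces.

**Lemma 1.** *Let $U\cup V\subseteq T\subseteq N$ and $A:=U\cap V$. Consider coherent $D_1\subseteq\mathcal L(\mathcal X_U)$ and $D_2\subseteq\mathcal L(\mathcal X_V)$ with $\operatorname{marg}_AD_2\subseteq D_1$. Then $D:=\operatorname{posi}(D_1\cup D_2\cup\mathcal L_{>0}(\mathcal X_T))$ is coherent and $\operatorname{marg}_UD=D_1$.*

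**Proof.** It suffices to show that $\operatorname{marg}_UD\subseteq D_1$, since this also gives $0\notin D$. Write $f\in\operatorname{marg}_UD$ as $g_1+g_2+h$, with $g_i\in D_i\cup\{0\}$ and $h\geq0$, not all zero. Let
$$r(x_A):=\sup_{z\in\mathcal X_{V\setminus A}}g_2(x_A,z).$$
From $r\geq g_2$ we get $r\in D_2\cup\{0\}$, and hence $r\in D_1\cup\{0\}$. The gamble $f-g_1$ dominates $g_2$ and does not depend on the coordinates in $V\setminus A$, so $f-g_1\geq r$. Thus $f=g_1+r+(f-g_1-r)$ is a sum of three elements of $D_1\cup\{0\}$.

If $f\notin D_1$, all three vanish. Then $g_2\leq r=0$ forces $g_2=0$, and so $h=0$ as well, a contradiction. □

### 3.2. Joints and their representation

The next identity is proved in [1, Proposition 5] for SoDGSes with a finite representation. Compactness makes that assumption unnecessary.

**Proposition 1.** *For any coherent SoDGS $K$ on $\mathcal X_U$ and any $A\subseteq U$, we have $\operatorname{marg}_A\mathcal D_K=\mathcal D_{\operatorname{Marg}_AK}$.*

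**Proof.** The inclusion $\subseteq$ follows from Eq. (1). For the converse, view $\mathcal D_K$ as a subset of the compact product space $\{0,1\}^{\mathcal L(\mathcal X_U)}$. Each instance of a coherence condition for $D$, and each condition $F\cap D\neq\emptyset$ with $F\in K$, involves finitely many coordinates. So $\mathcal D_K$ is closed, and hence compact.

Consider $E\in\mathcal D_{\operatorname{Marg}_AK}$. A finite set $F\subseteq\mathcal L(\mathcal X_A)\setminus E$ does not belong to $\operatorname{Marg}_AK$, and therefore not to $K$. By Theorem 1, some member of $\mathcal D_K$ is disjoint from $F$. So the closed sets $\{D\in\mathcal D_K:f\notin D\}$, with $f\in\mathcal L(\mathcal X_A)\setminus E$, have the finite intersection property. Hence some $D\in\mathcal D_K$ satisfies $\operatorname{marg}_AD\subseteq E$.

Lemma 1, with $D_1=E$ and $D_2=D$, gives a coherent $D'\supseteq D$ on $\mathcal X_U$ with $\operatorname{marg}_AD'=E$. Since $K\subseteq K_D\subseteq K_{D'}$, we have $D'\in\mathcal D_K$. □

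**Definition 2 (Compatibility).** A *joint* of coherent SoDGSes $K_t$ on $\mathcal X_{U_t}$, $t=1,\dots,r$, is a coherent SoDGS $K$ on $\mathcal X_N$ with $\operatorname{Marg}_{U_t}K=K_t$ for all $t$. The family is *compatible* if it has a joint, and *$k$-wise compatible* if all its subfamilies with at most $k$ members are compatible. We use the same terms for pmfs and for sets of desirable gambles.

Proposition 1 lets us test compatibility on the largest representations; compare [1, Propositions 9 and 11].

**Proposition 2.** *Let $\mathcal D^\star$ consist of the coherent $D\subseteq\mathcal L(\mathcal X_N)$ with $\operatorname{marg}_{U_t}D\in\mathcal D_{K_t}$ for all $t$. Then $K_1,\dots,K_r$ are compatible if and only if $\operatorname{marg}_{U_t}\mathcal D^\star=\mathcal D_{K_t}$ for all $t$. In that case $K_{\mathcal D^\star}$ is their smallest joint, and $\mathcal D^\star$ is its largest representation.*

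**Proof.** A coherent $D$ belongs to $\mathcal D^\star$ exactly when $\bigcup_tK_t\subseteq K_D$. So every joint $K$ satisfies $\mathcal D_K\subseteq\mathcal D^\star$, whence $K_{\mathcal D^\star}\subseteq K$ and, by Proposition 1,
$$\mathcal D_{K_t}=\operatorname{marg}_{U_t}\mathcal D_K\subseteq\operatorname{marg}_{U_t}\mathcal D^\star\subseteq\mathcal D_{K_t}.$$
Conversely, if the stated equalities hold, then $K_{\mathcal D^\star}$ is a joint by Eq. (1). Its largest representation includes $\mathcal D^\star$, and is included in it by the first part. □

**Proposition 3.** *Coherent SoDGSes $K_1$ on $\mathcal X_U$ and $K_2$ on $\mathcal X_V$ are compatible if and only if $\operatorname{Marg}_{U\cap V}K_1=\operatorname{Marg}_{U\cap V}K_2$.*

**Proof.** Necessity is clear. For sufficiency, take $D_1\in\mathcal D_{K_1}$. By Proposition 1, some $D_2\in\mathcal D_{K_2}$ has the same marginal on $U\cap V$. Applying Lemma 1 in both directions, with $T=N$, gives a coherent set with marginals $D_1$ and $D_2$. So $\operatorname{marg}_U\mathcal D^\star=\mathcal D_{K_1}$. The same holds for $V$ and $K_2$, and Proposition 2 applies. □

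In particular, 2-wise compatibility is pairwise compatibility in the sense of [1].

## 4. The marginal problem

Fix non-empty index sets $S_1,\dots,S_m$. We assume that their union is $N$, since other variables play no part, and write $[m]:=\{1,\dots,m\}$.

### 4.1. Compatibility patterns

We keep track of the marginals of the given models as well as of the models themselves.

**Definition 3 (Configuration).** A *piece* is a pair $(\ell,A)$ with $\ell\in[m]$ and $A\subseteq S_\ell$; we call $A$ its *domain*. A *configuration* is a set $\Gamma$ of pieces that contains every $(\ell,\emptyset)$, and that contains $(\ell,A')$ whenever it contains $(\ell,A)$ and $A'\subseteq A$. Its *scope* $\operatorname{sc}\Gamma$ is the union of the domains of its pieces.

For $W\subseteq N$, let $\Gamma|_W$ consist of the pieces of $\Gamma$ with domain included in $W$. For $J\subseteq[m]$, let $\Omega_J$ consist of all pieces $(\ell,A)$ with $\ell\in J$ or $A=\emptyset$. We write $\Omega:=\Omega_{[m]}$.

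**Definition 4 (Pattern).** The *compatibility pattern* of coherent SoDGSes $K_\ell$ on $\mathcal X_{S_\ell}$, $\ell\in[m]$, is the collection of configurations $\Gamma$ for which the marginals $\operatorname{Marg}_AK_\ell$, $(\ell,A)\in\Gamma$, are compatible. The pattern of a family of pmfs is defined likewise.

So $\Omega_J$ belongs to the pattern exactly when the subfamily $(K_j)_{j\in J}$ is compatible.

**Definition 5 (Closed collection).** A collection $\mathcal C$ of configurations is *closed* if:

- R1. $\Omega_{\{\ell\}}\in\mathcal C$ for all $\ell\in[m]$;
- R2. every configuration included in a member of $\mathcal C$ belongs to $\mathcal C$;
- R3. if $\Gamma,\Gamma'\in\mathcal C$ share a piece $(\ell,B)$ with $\operatorname{sc}\Gamma\cap\operatorname{sc}\Gamma'\subseteq B$, then $\Gamma\cup\Gamma'\in\mathcal C$.

**Proposition 4.** *The pattern of any family of coherent SoDGSes is closed. So is the pattern of any family of pmfs on finite possibility spaces.*

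**Proof.** R1 follows from Proposition 3, applied to two copies of $K_\ell$, and R2 is immediate. For R3, put $U:=\operatorname{sc}\Gamma$ and $V:=\operatorname{sc}\Gamma'$, so that $U\cap V=B$. Let $K$ and $K'$ be joints for $\Gamma$ and $\Gamma'$. Both $\operatorname{Marg}_UK$ and $\operatorname{Marg}_VK'$ have $B$-marginal $\operatorname{Marg}_BK_\ell$. By Proposition 3 they have a joint, and this is a joint for $\Gamma\cup\Gamma'$.

For pmfs, R1 and R2 are clear. For R3, take joints $P$ and $P'$ and form $P^UP'^V/P^B$, with $0/0:=0$. Multiply it by any pmf on the remaining variables. □

**Running example 1.** *The index sets from the Introduction are $S_1=\{1,2\}$, $S_2=\{2,3\}$, $S_3=\{3,4\}$, $S_4=\{1,4\}$ and $S_5=\{1,3\}$. The configurations $\Omega_{\{1,2,5\}}$ and $\Omega_{\{3,4,5\}}$ share the piece $(5,\{1,3\})$, and their scopes meet in $\{1,3\}$. By R3, the five models are compatible as soon as these two triples are.*

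### 4.2. Realising a closed collection by probability mass functions

We now show that R1–R3 are the only restrictions on a pattern. The first step is a parity construction that obstructs one configuration outside $\mathcal C$. Its pmfs are only required to agree on the pieces of that configuration.

**Lemma 2.** *Let $\mathcal C$ be closed and let $\Lambda\notin\mathcal C$ be a configuration. There are finite non-empty sets $\mathcal Z_v$, $v\in N$, and pmfs $Q_\Gamma$ on $\mathcal Z_N$, $\Gamma\in\mathcal C$, such that:*

*(a) $Q_\Gamma^A=Q_{\Gamma'}^A$ whenever $(\ell,A)\in\Lambda\cap\Gamma\cap\Gamma'$;*

*(b) for every $\xi\in\mathcal Z_N$ there is a piece $(\ell,A)\in\Lambda$ such that $Q_\Gamma^A(\xi_A)=0$ for all $\Gamma\in\mathcal C$ that contain $(\ell,A)$.*

**Proof.** Choose $W\subseteq N$ minimal under inclusion such that $\Lambda^\star:=\Lambda|_W\notin\mathcal C$. Then $W\neq\emptyset$ by R1 and R2, and $\operatorname{sc}\Lambda^\star=W$ by minimality. Let $\Pi$ be the set of pieces of $\Lambda^\star$ with non-empty domain. Let $G$ be the bipartite graph on $W$ and $\Pi$ that joins each piece to the indices in its domain. For $B\subseteq W$, let $G_B$ be the subgraph induced by $W\setminus B$ and the pieces whose domain is not included in $B$.

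*Step 1: if $(\ell,B)\in\Lambda^\star$ and $B\neq W$, then $G_B$ is connected.* Every component of $G_B$ contains an index. Suppose there are several components, and let $H$ be the set of indices in one of them. Then $W_1:=H\cup B$ and $W_2:=W\setminus H$ are proper subsets of $W$ with intersection $B$. Every piece of $\Lambda^\star$ has its domain in one of them, so $\Lambda^\star=\Lambda|_{W_1}\cup\Lambda|_{W_2}$. Both parts contain $(\ell,B)$, and both belong to $\mathcal C$ by the minimality of $W$. Now R3 gives $\Lambda^\star\in\mathcal C$, a contradiction.

In particular, $G=G_\emptyset$ is connected.

*Step 2: the parity distributions.* Fix $v_0\in W$. We place a bit $\xi_{v,\pi}$ on each edge $\{v,\pi\}$ of $G$. For $v\in W$, let $\mathcal Z_v$ consist of the assignments of bits to the edges at $v$ whose sum is odd if $v=v_0$, and even otherwise. For $v\notin W$, let $\mathcal Z_v$ be a singleton.

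Call $\pi\in\Pi$ *odd* for $\xi\in\mathcal Z_N$ if the bits on the edges at $\pi$ have odd sum. This depends only on the coordinates of $\xi$ in the domain of $\pi$. The sum of all bits is odd, so every $\xi$ has an odd piece.

For $\sigma\in\Pi$, let $\Xi_\sigma$ be the set of $\xi\in\mathcal Z_N$ whose only odd piece is $\sigma$. It is non-empty, because it contains the indicator of the edges of any path from $v_0$ to $\sigma$.

Suppose that $B$ is as in Step 1 and that $\sigma$ and $\sigma'$ are pieces in $G_B$. Flipping the bits along a fixed path from $\sigma$ to $\sigma'$ in $G_B$ is a bijection from $\Xi_\sigma$ to $\Xi_{\sigma'}$ that leaves $\xi_B$ unchanged. Hence
$$\text{the uniform pmfs on }\Xi_\sigma\text{ and }\Xi_{\sigma'}\text{ have the same }B\text{-marginal.}\tag{2}$$

*Step 3: choosing the odd piece.* Consider the maximal elements $\Delta$ of $\{\Gamma\in\mathcal C:\Gamma\subseteq\Lambda^\star\}$. For each of them, fix a piece $\sigma(\Delta)\in\Lambda^\star\setminus\Delta$. Such a piece exists since $\Lambda^\star\notin\mathcal C$, and it belongs to $\Pi$. For $\Gamma\in\mathcal C$ we have $\Gamma\cap\Lambda^\star\in\mathcal C$ by R2, so we can fix a maximal element $\Delta_\Gamma\supseteq\Gamma\cap\Lambda^\star$. Let $Q_\Gamma$ be uniform on $\Xi_{\sigma(\Delta_\Gamma)}$.

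For (a), put $B:=A\cap W$, so that $(\ell,B)\in\Delta_\Gamma\cap\Delta_{\Gamma'}$. It suffices to compare $B$-marginals, since the coordinates outside $W$ are constant.

- If $B=W$, then $\Delta_\Gamma\cup\Delta_{\Gamma'}\in\mathcal C$ by R3. Maximality gives $\Delta_\Gamma=\Delta_{\Gamma'}$, so $Q_\Gamma=Q_{\Gamma'}$.
- If $B\neq W$, then $\Lambda|_B\in\mathcal C$ by the minimality of $W$. This configuration has scope $B$ and contains $(\ell,B)$. So $\Delta_\Gamma\cup\Lambda|_B\in\mathcal C$ by R3, and maximality gives $\Lambda|_B\subseteq\Delta_\Gamma$. The domain of $\sigma(\Delta_\Gamma)$ is therefore not included in $B$. The same is true for $\Gamma'$, and Eq. (2) applies.

For (b), let $\pi=(\ell,A)$ be an odd piece for $\xi$. If $\pi\in\Gamma$, then $\pi\in\Delta_\Gamma$, so $\pi\neq\sigma(\Delta_\Gamma)$. Thus $\pi$ is not odd for any point in the support of $Q_\Gamma$, whence $Q_\Gamma^A(\xi_A)=0$. □

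The second step applies this obstruction at all points where it is needed, and repeats until no such point is left.

**Proposition 5.** *For every closed $\mathcal C$ there are finite non-empty sets $\mathcal Y_v$, $v\in N$, and pmfs $p_\ell$ on $\mathcal Y_{S_\ell}$, $\ell\in[m]$, such that:*

*(a) for every $\Gamma\in\mathcal C$, some pmf $P_\Gamma$ on $\mathcal Y_N$ satisfies $P_\Gamma^A=p_\ell^A$ for all $(\ell,A)\in\Gamma$;*

*(b) for every $y\in\mathcal Y_N$, the configuration $\Lambda(y):=\{(\ell,A)\in\Omega:p_\ell^A(y_A)>0\}$ belongs to $\mathcal C$.*

*In particular, the pattern of $p_1,\dots,p_m$ is $\mathcal C$.*

**Proof.** By a *system* we mean finite non-empty sets $\mathcal Y_v$ and pmfs $P_\Gamma$ on $\mathcal Y_N$, $\Gamma\in\mathcal C$, such that $P_\Gamma^A=P_{\Gamma'}^A$ whenever $\Gamma$ and $\Gamma'$ share a piece with domain $A$. Given a system, use R1 to define $p_\ell$ as the $S_\ell$-marginal of $P_{\Omega_{\{\ell\}}}$. Then (a) holds. Taking singletons for all $\mathcal Y_v$ shows that systems exist.

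Call $y$ *spurious* if $\Lambda(y)\notin\mathcal C$. Suppose that the set $\Sigma$ of spurious points of a system is non-empty. For each $s\in\Sigma$, apply Lemma 2 to $\Lambda(s)$ to obtain sets $\mathcal Z^s_v$ and pmfs $Q_{s,\Gamma}$. Define
$$\tilde{\mathcal Y}_v:=\bigcup_{a\in\mathcal Y_v}\Big(\{a\}\times\prod_{s\in\Sigma:\,s_v=a}\mathcal Z_v^s\Big).$$
To define $\tilde P_\Gamma$, draw $y$ from $P_\Gamma$ and $\xi^s$ from $Q_{s,\Gamma}$ for every $s\in\Sigma$, all independently. Let $\tilde P_\Gamma$ be the distribution of the point $\tilde y$ with coordinates
$$\tilde y_v:=\big(y_v,(\xi_v^s)_{s\in\Sigma:\,s_v=y_v}\big).$$
Every $\tilde y\in\tilde{\mathcal Y}_N$ can be written in this form, and we call $y$ its *base*. For $A\subseteq N$, independence gives
$$\tilde P_\Gamma^A(\tilde y_A)=P_\Gamma^A(y_A)\prod_{s\in\Sigma}Q_{s,\Gamma}^{A_s}(\xi^s_{A_s}),\qquad\text{where }A_s:=\{v\in A:s_v=y_v\}.\tag{3}$$

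We first check that this is a system. Let $(\ell,A)\in\Gamma\cap\Gamma'$. The first factor in Eq. (3) equals $p_\ell^A(y_A)$ for both $\Gamma$ and $\Gamma'$, so we may assume that it is positive. Then, for every $s\in\Sigma$,
$$p_\ell^{A_s}(s_{A_s})=p_\ell^{A_s}(y_{A_s})>0.$$
So $(\ell,A_s)\in\Lambda(s)\cap\Gamma\cap\Gamma'$, and the other factors agree by Lemma 2(a).

Next, let $\tilde\Lambda(\tilde y)$ be the configuration of $\tilde y$ in the new system. Eq. (3) gives $\tilde\Lambda(\tilde y)\subseteq\Lambda(y)$. By R2, a spurious point $\tilde y$ therefore has a spurious base $y$. In that case Eq. (3) has a factor with $s=y$, for which $A_s=A$. Lemma 2(b), applied to $\xi^y$, gives a piece $(\ell,A)\in\Lambda(y)$ for which this factor vanishes when $\Gamma=\Omega_{\{\ell\}}$. So $\tilde\Lambda(\tilde y)$ is a proper subset of $\Lambda(y)$.

Each repetition of the construction thus lowers the largest number of pieces in the configuration of a spurious point, or leaves no such point. After at most $|\Omega|$ repetitions, (b) holds.

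Finally, $\mathcal C$ is included in the pattern by (a). If $\Gamma$ has a joint pmf, then any $y$ in its support satisfies $\Gamma\subseteq\Lambda(y)$, so $\Gamma\in\mathcal C$ by (b) and R2. □

### 4.3. Realising a closed collection on given possibility spaces

The sets $\mathcal Y_v$ can be very large. With SoDGSes we can avoid this by encoding the elements of $\mathcal Y_v$ as the possible biases of a coin.

**Proposition 6.** *Assume that every $\mathcal X_v$ has at least two elements. Then every closed $\mathcal C$ is the pattern of some finite E-admissible SoDGSes $K_\ell$ on $\mathcal X_{S_\ell}$, $\ell\in[m]$.*

**Proof.** Take $\mathcal Y_v$, $p_\ell$ and $P_\Gamma$ from Proposition 5. Choose distinct $a_v,b_v\in\mathcal X_v$ and an injection $\theta_v\colon\mathcal Y_v\to(0,1)$. For $y\in\mathcal Y_A$, let $q_y$ be the product pmf on $\mathcal X_A$ under which $X_v$ equals $a_v$ with probability $\theta_v(y_v)$, and equals $b_v$ otherwise.

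For a pmf $p$ on $\mathcal Y_A$, let $K[p]:=K_{\mathcal M}$ with $\mathcal M:=\{q_y:p(y)>0\}$. Since $q_y^B=q_{y_B}$, Eq. (1) gives $\operatorname{Marg}_BK[p]=K[p^B]$ for all $B\subseteq A$. Put $K_\ell:=K[p_\ell]$. Then $K[P_\Gamma]$ is a joint for any $\Gamma\in\mathcal C$.

Conversely, let $K$ be a joint for a configuration $\Gamma$, and take $D\in\mathcal D_K$. We claim that for each $\pi=(\ell,A)\in\Gamma$ there is a $y^\pi$ in the support of $p_\ell^A$ with $D_{q_{y^\pi}}\subseteq D$. Otherwise, choose a gamble in $D_{q_y}\setminus D$ for each $y$ in that finite support. These gambles form a member of $K[p_\ell^A]\subseteq K$ that is disjoint from $D$, which is impossible.

The tuples $y^\pi$ agree wherever they overlap. Indeed, suppose that $\theta_v(y_v^\pi)<t<\theta_v(y_v^{\pi'})$, and let $f$ be the indicator of $X_v=a_v$. Then both $t-f$ and $f-t$ belong to $D$, contradicting its coherence.

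So some $y\in\mathcal Y_N$ extends every $y^\pi$. Then $\Gamma\subseteq\Lambda(y)$, and $\Gamma\in\mathcal C$ by Proposition 5(b) and R2. □

Together, these propositions give our main result.

**Theorem 2.** *Consider any index sets $S_1,\dots,S_m$, and any possibility spaces $\mathcal X_v$ with at least two elements each. For a collection $\mathcal C$ of configurations, the following are equivalent:*

*(i) $\mathcal C$ is closed;*

*(ii) $\mathcal C$ is the pattern of some coherent SoDGSes on $\mathcal X_{S_1},\dots,\mathcal X_{S_m}$;*

*(iii) $\mathcal C$ is the pattern of some finite E-admissible SoDGSes on $\mathcal X_{S_1},\dots,\mathcal X_{S_m}$;*

*(iv) $\mathcal C$ is the pattern of some pmfs on $\mathcal Y_{S_1},\dots,\mathcal Y_{S_m}$, for some finite sets $\mathcal Y_v$.*

**Proof.** Proposition 4 shows that (ii) and (iv) each imply (i). Propositions 5 and 6 show that (i) implies (iv) and (iii). Clearly (iii) implies (ii). □

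**Corollary 1.** *Under the assumptions of Theorem 2, let $\mathcal T$ be a collection of configurations. A configuration belongs to the pattern of every family of coherent SoDGSes whose pattern includes $\mathcal T$ if and only if it can be derived from $\mathcal T$ by R1–R3. One family of finite E-admissible SoDGSes refutes all non-derivable configurations at once.*

**Proof.** The derivable configurations form the smallest closed collection that includes $\mathcal T$. By Theorem 2, this collection is included in every such pattern, and is itself the pattern of a finite E-admissible family. □

## 5. Necessary and sufficient conditions for compatibility

### 5.1. Blocks

We now work out what Theorem 2 says about the whole family. We use a variant of the decomposition by clique separators [15], which is closely related to the hinge decomposition of [8, 9].

**Definition 6 (Block).** A *split* of $W\subseteq N$ is a pair $(W_1,W_2)$ of proper subsets of $W$, with union $W$, such that:

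- $W_1\cap W_2$ is included in some index set $S_i$;
- every $S_\ell\cap W$ is included in $W_1$ or in $W_2$.

A *block* is a subset of $N$ without a split. It is *maximal* if no other block includes it.

Every $S_\ell$ is a block. To recognise other blocks, consider the *interaction graph* on $N$, which joins two indices when they occur in a common index set. For any split, $W_1\cap W_2$ is a clique, and no edge joins the non-empty sets $W_1\setminus W_2$ and $W_2\setminus W_1$. So cliques and chordless cycles of this graph are blocks.

**Lemma 3.** *There are at most $n$ maximal blocks.*

**Proof.** We show by induction on $|U|$ that, among the blocks included in a non-empty $U\subseteq N$, at most $|U|$ are maximal. This is clear if $U$ is a block. Otherwise, take a split $(U_1,U_2)$ of $U$ with $|U_2|$ as small as possible.

Then $U_2$ is a block. For suppose that $(V_1,V_2)$ splits it. The set $U_1\cap U_2$ is included in some $S_i\cap U_2$, and hence in $V_1$, say. Then $(U_1\cup V_1,V_2)$ is a split of $U$, with intersection $V_1\cap V_2$ and a smaller second part.

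Any block $W\subseteq U$ is included in $U_1$ or in $U_2$, since otherwise $(W\cap U_1,W\cap U_2)$ would split it. The required number is therefore at most $|U_1|+1\leq|U|$. □

**Theorem 3.** *Coherent SoDGSes $K_\ell$ on $\mathcal X_{S_\ell}$, $\ell\in[m]$, are compatible if and only if, for each of the at most $n$ maximal blocks $W$, the marginals $\operatorname{Marg}_{S_\ell\cap W}K_\ell$, $\ell\in[m]$, are compatible.*

**Proof.** Necessity is clear. For sufficiency, let $\mathcal C$ be the pattern of the family, which is closed by Proposition 4. The condition says that $\Omega|_W\in\mathcal C$ for every maximal block $W$. By R2, this holds for every block.

We extend it to all $W\subseteq N$ by induction on $|W|$. If $(W_1,W_2)$ is a split of $W$ with $W_1\cap W_2\subseteq S_i$, then $\Omega|_W=\Omega|_{W_1}\cup\Omega|_{W_2}$. Both parts contain the piece $(i,W_1\cap W_2)$, so R3 gives $\Omega|_W\in\mathcal C$. Taking $W=N$ completes the proof. □

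### 5.2. Which subfamilies need to be checked

A *test system* is a collection $\mathcal J$ of non-empty subsets of $[m]$ that contains all singletons. It is *sufficient* if coherent SoDGSes $K_\ell$ on $\mathcal X_{S_\ell}$ are compatible whenever $(K_j)_{j\in J}$ is compatible for every $J\in\mathcal J$. We say that $J$ *covers* $W$ if every $S_\ell\cap W$ is included in $S_j$ for some $j\in J$.

**Theorem 4.** *Assume that every $\mathcal X_v$ has at least two elements. A test system $\mathcal J$ is sufficient if and only if both of the following hold.*

*T1. Whenever $A:=S_i\cap S_j\neq\emptyset$, there is a sequence $i=i_0,\dots,i_r=j$ such that every $S_{i_t}$ includes $A$, and any two consecutive terms lie in a common member of $\mathcal J$.*

*T2. Every maximal block is covered by a member of $\mathcal J$.*

*The same conditions characterise the test systems that are sufficient for pmfs on all finite possibility spaces.*

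**Proof.** Assume T1 and T2, and consider a family that passes all tests. Along a sequence as in T1, consecutive models have the same $A$-marginal. So the family is pairwise compatible.

Let $J\in\mathcal J$ cover the maximal block $W$, and let $K$ be a joint of $(K_j)_{j\in J}$. For any $\ell$, choose $j\in J$ with $S_\ell\cap W\subseteq S_j$. Then
$$\operatorname{Marg}_{S_\ell\cap W}K=\operatorname{Marg}_{S_\ell\cap W}K_j=\operatorname{Marg}_{S_\ell\cap W}K_\ell,$$
so the family is compatible by Theorem 3.

For the converse, Theorem 2 shows that it is enough to find a closed $\mathcal C$ that contains $\Omega_J$ for every $J\in\mathcal J$, but does not contain $\Omega$. In both constructions below R2 is immediate, and R1 holds because $\mathcal J$ contains the singletons.

*Suppose that T1 fails for $i$, $j$ and $A$.* Let $I$ consist of the indices that can be reached from $i$ by sequences of the stated kind. Let $I':=\{\ell\in[m]\setminus I:A\subseteq S_\ell\}$, which contains $j$. Let $\mathcal C$ consist of the configurations that do not contain both a piece in $I\times\{A\}$ and a piece in $I'\times\{A\}$. Then $\Omega_J\in\mathcal C$ for all $J\in\mathcal J$, and $\Omega\notin\mathcal C$.

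To check R3, let $\Gamma,\Gamma'\in\mathcal C$ share a piece $(k,B)$ with $\operatorname{sc}\Gamma\cap\operatorname{sc}\Gamma'\subseteq B$. If $\Gamma\cup\Gamma'\notin\mathcal C$, then one of them meets $I\times\{A\}$ and the other meets $I'\times\{A\}$. So $A\subseteq B$, and $(k,A)\in\Gamma\cap\Gamma'$. As $k\in I\cup I'$, one of $\Gamma$ and $\Gamma'$ lies outside $\mathcal C$, a contradiction.

*Suppose that T2 fails for $W$.* Call a configuration *full* if every $S_\ell\cap W$ is the domain of one of its pieces. Let $\mathcal C$ consist of the configurations that are not full. Again $\Omega_J\in\mathcal C$ for all $J\in\mathcal J$, and $\Omega\notin\mathcal C$.

To check R3, let $\Gamma$, $\Gamma'$ and $(k,B)$ be as before, and suppose that $\Gamma\cup\Gamma'$ is full. Put $W_1:=W\cap\operatorname{sc}\Gamma$ and $W_2:=W\cap\operatorname{sc}\Gamma'$. Every $S_\ell\cap W$ is included in one of these sets, so their union is $W$. Their intersection is included in $S_k$. Since $W$ is a block, one of them equals $W$, say $W_1$. Any $S_\ell\cap W$ that is the domain of a piece of $\Gamma'$ is then included in $B$, so $(k,S_\ell\cap W)\in\Gamma$. Hence $\Gamma$ is full, a contradiction.

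The last statement follows because, by Theorem 2, pmfs and SoDGSes have the same patterns. □

For a maximal block $W$, let $\kappa(W)$ be the number of distinct inclusion-maximal sets among $S_1\cap W,\dots,S_m\cap W$. Let $\kappa$ be the largest of these numbers.

**Corollary 2.** *Assume that every $\mathcal X_v$ has at least two elements, and let $k\geq2$. The following are equivalent:*

*(i) $\kappa\leq k$;*

*(ii) all $k$-wise compatible coherent SoDGSes on $\mathcal X_{S_1},\dots,\mathcal X_{S_m}$ are compatible;*

*(iii) on all finite possibility spaces, all $k$-wise compatible pmfs with index sets $S_1,\dots,S_m$ are compatible.*

**Proof.** Let $\mathcal J$ consist of all non-empty subsets of $[m]$ with at most $k$ elements. Then T1 holds. A set $J$ covers $W$ exactly when each maximal set among the $S_\ell\cap W$ equals $S_j\cap W$ for some $j\in J$. So T2 says that $\kappa\leq k$. □

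To compare this with [1, Theorem 7], recall that RIP requires
$$(\forall\ell\geq2)(\exists i<\ell)\quad S_\ell\cap(S_1\cup\dots\cup S_{\ell-1})\subseteq S_i.$$

**Proposition 7.** *We have $\kappa\leq2$ if and only if $\kappa=1$, and this holds if and only if some ordering of the index sets satisfies RIP.*

**Proof.** If $\kappa(W)=2$, then the two maximal sets would split $W$. So $\kappa\leq2$ means that $\kappa=1$, or equivalently, that every block is included in an index set.

Assume RIP, and let $W$ be a block. Take the least $\ell$ with $W\subseteq S_1\cup\dots\cup S_\ell$; we may assume that $\ell\geq2$. For $j>\ell$, RIP gives $S_j\cap W\subseteq S_i\cap W$ for some $i<j$. By induction, every $S_j\cap W$ is included in one of $S_1,\dots,S_\ell$. So $(W\cap\bigcup_{i<\ell}S_i,\,W\cap S_\ell)$ is a split unless $W\subseteq S_\ell$. Hence $\kappa=1$.

Conversely, assume that $\kappa=1$. Then every clique of the interaction graph is included in an index set, and the graph has no chordless cycle of length at least four. Beeri et al. [4, Theorem 3.4] showed that these two properties together are equivalent to the existence of an ordering with RIP. □

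**Running example 2.** *The maximal blocks are $\{1,2,3\}$ and $\{1,3,4\}$, so $\kappa=3$ and RIP fails. Still, 3-wise compatibility guarantees a joint. On the other hand, suppose that we check all pairs of models, the triple $K_1,K_2,K_5$ and the quadruple $K_1,K_2,K_3,K_4$. None of these tests covers the block $\{1,3,4\}$. By Theorem 4, some incompatible family passes all of them, even on two-valued variables.*

### 5.3. A difference with sets of desirable gambles

In Theorem 2, the possibility spaces of the SoDGSes can be fixed in advance. The next example shows that this would be false for sets of desirable gambles.

**Example 1.** Take indices $a,b,1,\dots,r$, with $r\geq6$ and two-valued variables. Take the $2r$ index sets $\{a,i\}$ and $\{b,i\}$, $i=1,\dots,r$. Removing any subset of an index set leaves the interaction graph connected. So the set of all indices is a block, and $\kappa=2r$. By Corollary 2, there are incompatible SoDGSes all of whose proper subfamilies are compatible.

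In contrast, 10-wise compatible coherent sets of desirable gambles $D_{ai}$ and $D_{bi}$ are compatible, whatever the value of $r$. To see this, fix for each $I\subseteq\{1,\dots,r\}$ with $|I|\leq5$ a joint $D^I$ of the sets $D_{ai}$ and $D_{bi}$, $i\in I$. Put
$$E_i:=\operatorname{posi}\big(D_{ai}\cup D_{bi}\cup\mathcal L_{>0}(\mathcal X_{\{a,b,i\}})\big),\qquad E:=\operatorname{posi}\Big(\bigcup_i\operatorname{marg}_{\{a,b\}}E_i\Big).$$
We have $E_i\subseteq D^I$ whenever $i\in I$, so each $E_i$ is coherent.

The space $\mathcal L(\mathcal X_{\{a,b\}})$ has dimension four. By Carathéodory's theorem, each non-zero element of $E$ is a positive combination of at most four of the generating gambles. If $0$ belonged to $E$, it would be a positive combination of at most five, and hence belong to some $D^I$. So $E$ is coherent.

By Lemma 1, $E_i':=\operatorname{posi}(E_i\cup E)$ is coherent, with $\{a,b\}$-marginal $E$. Each of its elements belongs to some $D^I$ with $i\in I$, so its marginals on $\{a,i\}$ and $\{b,i\}$ are $D_{ai}$ and $D_{bi}$. Repeated use of Lemma 1 joins $E_1',\dots,E_r'$ along their common marginal $E$, and this gives the required joint.

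## 6. Conclusions

For coherent SoDGSes on finitely many variables, each with at least two values, the rules R1–R3 account for every implication between the compatibility statements that we have considered (Theorem 2 and Corollary 1). The running intersection property is the case in which every block lies inside one index set. In general, compatibility is decided on the maximal blocks (Theorem 3), and Theorem 4 says exactly which subfamilies must be checked. None of this needs a finite representation, and Proposition 2 describes the smallest joint whenever a joint exists.

The construction in Proposition 5 is iterated and gives very large models, and we have not determined how small a family with a prescribed pattern can be. Example 1 shows that sets of desirable gambles on fixed possibility spaces satisfy further implications, whose description we leave open. We have also not treated conditional models, for which [6] provides the theory in the case of sets of desirable gambles.
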